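# Optimal Rates of Linear and Adjoint Update Strategies for Optimal Control Problems with Mixed Control-State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic control problem with mixed control-state constraints is studied in space dimension $N\in\{2,3\}$. Its data are $C^{1,1}$ functions of $k$ parameters. Under the Slater, separation, regularity and second-order conditions of Griesse and Wachsmuth, it is determined how well nearby solutions can be recovered from $n$ stored functions. Up to logarithmic factors, linear combinations approximate the control in $L^\infty$ with error $n^{-3/(2k)}$ if $k\le3$, and $n^{-1/(k-1)}$ if $k\ge3$. Adjoint updates approximate the pair of control and multiplier with error $n^{-3/(2k)-2/N}$. A linear-quadratic example shows that none of these exponents can be improved. Its constraint bound is affine in the parameter, and bounded and measurable in space.

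## 1 Introduction

This paper examines the limits of update formulas for the problem

$$
\begin{aligned}
&\text{Minimize}\quad \tfrac12\|y-y_d(\theta)\|_{L^2(\Omega)}^2+\tfrac{\gamma(\theta)}2\|u-u_d(\theta)\|_{L^2(\Omega)}^2\\
&\text{s.t.}\quad -\Delta y+d(y,\theta)=u+f(\theta)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\\
&\text{and}\quad u+b_i(\theta)\,y-c_i(\theta)\ge0\ \text{ in }\Omega,\quad i=1,\dots,s,
\end{aligned}\tag{$\mathbf P(\theta)$}
$$

where $\Omega\subset\mathbb R^N$ and $\theta\in\mathbb R^k$. Griesse and Wachsmuth [11] compared two ways of recovering a local solution $u[\theta]$ from information at $\theta_0$. The Taylor expansion of the control has a remainder $o(|\theta-\theta_0|)$ in $L^q$ for $q<\infty$. Their *adjoint update* expands smoother quantities and applies $\max\{0,\cdot\}$ afterwards. It has such a remainder also in $L^\infty$, for both control and multiplier.

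Either formula might be improved by higher-order terms, by more reference points, or by entirely different precomputed functions. We ask what can be achieved with $n$ such functions, uniformly in a neighborhood of $\theta_0$. Under the assumptions stated below, we prove the following.

1. The best linear and adjoint updates (Definition 2.2) have error $O(n^{-\alpha})$, with $\alpha$ given in the table. For linear updates in $L^\infty$ and $k\ge3$, there is an additional factor $(\log n)^2$ (Theorem 5.1).

   | | $L^2(\Omega)$ | $L^\infty(\Omega)$ |
   |---|---|---|
   | linear update of the control | $\frac3{2k}$ | $\frac3{2k}$ for $k\le3$, $\ \frac1{k-1}$ for $k\ge3$ |
   | adjoint update of control and multiplier | $\frac3{2k}+\frac2N$ | $\frac3{2k}+\frac2N$ |

2. For every $\Omega$ and $k$, one linear-quadratic problem with a single constraint attains all these exponents. The parameter enters only the bound, and it does so affinely (Theorem 6.1).

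Thus adjoint updates reach accuracy $\delta$ in $L^\infty$ with $O(\delta^{-N/2})$ functions for every fixed $k$. For $k\ge3$, linear updates may need $\delta^{-(k-1)}$ functions, up to logarithms.

We briefly review related work. Lipschitz stability under separated active sets goes back to Alt et al. [2], and later stability results include [13, 18]. The adjoint update was introduced for control constraints in [10] and extended to $(\mathbf P(\theta))$ in [11]. Lipschitz continuity alone gives the exponent $1/k$ for the control, and the remainder estimates in [11] carry no rate. Reduced basis methods for control constraints were developed in [1, 3]. In [1], the control is likewise obtained by projecting a reduced adjoint state.

Our question is one about Kolmogorov widths. Widths are well understood for holomorphic solution maps [5], but inequality constraints destroy holomorphy. Slow decay is known for wave problems [9] and for control problems with moving targets [14]. Closest to our lower bounds is the work of Siegel and Xu [17], where the exponent $3/(2k)$ appears for the $L^2$ widths of positive parts of affine functions on $\mathbb R^k$. In $(\mathbf P(\theta))$, such kinks interact through the state and adjoint equations, and controlling this interaction is the main task in both directions. We are not aware of earlier matching upper and lower width bounds for control problems with pointwise inequality constraints.

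Section 2 defines the two classes of updates. Section 3 treats the optimality system linearized with a frozen active set. In Section 4, a single convex function of the parameter is shown to dominate all remainders. The upper bounds follow in Section 5 and the lower bounds in Section 6.

**Definition 1.1.** *The Kolmogorov width of a subset $\mathcal M$ of a normed space $X$ is*
$$d_n(\mathcal M,X)=\inf_{\dim V\le n}\ \sup_{v\in\mathcal M}\operatorname{dist}_X(v,V),$$
*where $V$ runs through the linear subspaces of $X$.*

We write $\|\cdot\|_q$ for norms in $L^q$, $|\cdot|_q$ for vector norms, and $t_+=\max\{0,t\}$. The notation $A\lesssim B$ means $A\le CB$ with a constant independent of $n$, the parameter and the scales used in the proofs. We put $Y=H^2(\Omega)\cap H_0^1(\Omega)$.

**Standing Assumptions.** The domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is bounded, with $C^{1,1}$ boundary $\Gamma$.

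- **(H1)** Near $\theta_0$, the maps $y_d,f$ (into $L^2$), $u_d,b_i,c_i$ (into $L^\infty$) and $\gamma>0$ are of class $C^{1,1}$. The function $d$ may depend measurably on $x\in\Omega$, and $d_y\ge0$. Both $d$ and $d_y$ are differentiable in $(y,\theta)$. They and their first derivatives are bounded and Lipschitz in $(y,\theta)$ on bounded sets, uniformly in $x$.

Let $(y_0,u_0)$ be a local solution of $(\mathbf P(\theta_0))$. The next four conditions are (A7)–(A10) of [11], with all data evaluated at $\theta_0$.

- **(H2)** There are $\hat u\in L^\infty(\Omega)$ and $\hat y\in Y$ with $-\Delta\hat y+d_y(y_0)\hat y=\hat u$ and $\operatorname{ess\,inf}(\hat u+b_i\hat y-c_i)>0$ for all $i$.
- **(H3)** For some $\sigma>0$, the sets $S_i=\{0\le u_0+b_iy_0-c_i\le\sigma\}$ are pairwise disjoint. We put $S=\bigcup_i S_i$, $b=\sum_i\chi_{S_i}b_i$ and $c=\sum_i\chi_{S_i}c_i$.
- **(H4)** The operator $-\Delta+d_y(y_0)+b:Y\to L^2(\Omega)$ is an isomorphism.

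These conditions give a unique adjoint state $p_0$ and unique multipliers, whose sum we denote by $\mu_0$ [11, Proposition 2.1].

- **(H5)** There are $\tau,\alpha_0>0$ such that
$$\int_\Omega(1+d_{yy}(y_0)p_0)\,y^2+\gamma u^2\,dx\ge\alpha_0\|u\|_2^2$$
whenever $y\in Y$, $-\Delta y+d_y(y_0)y=u$, and $u+by=0$ on $\{\mu_0>\tau\}$.

Strict complementarity is not assumed, nor is any regularity of the active sets.

**Preliminary results.** Let $G=(-\Delta)^{-1}:L^2(\Omega)\to Y$. This operator is symmetric and preserves nonnegativity. Since $Y\hookrightarrow C^{0,1/2}(\bar\Omega)$, it is compact from $L^2(\Omega)$ into $C(\bar\Omega)$.

## 2 Optimality Conditions and Update Strategies

Our starting point is the following result.

**Proposition 2.1** ([11, Theorems 4.2 and 4.3]). *On an open cube $U$ centered at $\theta_0$, there is a Lipschitz map*
$$\theta\mapsto(y[\theta],u[\theta],p[\theta],\mu[\theta])\in Y\times L^\infty(\Omega)\times Y\times L^\infty(\Omega)$$
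*with value $(y_0,u_0,p_0,\mu_0)$ at $\theta_0$. The pair $(y[\theta],u[\theta])$ is a local solution of $(\mathbf P(\theta))$, and with all data evaluated at $\theta$,*
$$
\begin{aligned}
-\Delta y+d(y,\theta)&=u+f, &\qquad u&=u_d+\gamma^{-1}(p+\mu),\\
-\Delta p+d_y(y,\theta)p&=y_d-y+b\mu, & \mu&=\phi_+,\quad \phi:=\chi_S[\gamma(c-by-u_d)-p].
\end{aligned}\tag{2.1}
$$

**Definition 2.2.** *A linear update of size $n$ assigns to each $\theta\in U$ an approximation of $u[\theta]$ from a fixed space of dimension at most $n$. The infimum of the uniform $L^q$ errors of such updates is $d_n(u[U],L^q)$.*

*An adjoint update of size $n$ assigns to each $\theta\in U$ two functions $\tilde y,\tilde p$ from a fixed subspace of $L^\infty(\Omega)$ of dimension at most $n$. It returns*
$$\tilde\mu=\chi_S[\gamma(c-b\tilde y-u_d)-\tilde p]_+,\qquad \tilde u=u_d+\gamma^{-1}(\tilde p+\tilde\mu).\tag{2.2}$$
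*We denote by $a_n(q)$ the infimum, over all such updates, of*
$$\sup_{\theta\in U}\big(\|\tilde u-u[\theta]\|_q+\|\tilde\mu-\mu[\theta]\|_q\big).$$

The coefficients may depend on $\theta$ in any way. Polynomial expansions of any order, tables of such expansions, and reduced bases are therefore covered. If $b,\gamma$ are independent of $\theta$, $c,u_d$ are affine, and the Bouligand derivative at $\theta_0$ is linear, then formulas (5.9) and (5.13) of [11] form an adjoint update of size $2k+2$. A nonlinear Bouligand derivative is evaluated by solving a new control problem for each direction, and need not have finite size.

The formulas (2.2) are Lipschitz in $(\tilde y,\tilde p)$, and $\tilde p-p=\gamma(\tilde u-u)-(\tilde\mu-\mu)$. Hence
$$d_n(p[U],L^2)\lesssim a_n(2)\lesssim a_n(\infty)\lesssim d_n(y[U]\cup p[U],L^\infty).\tag{2.3}$$
The first inequality does not use the formula for $\tilde\mu$. Our lower bounds thus remain valid for any other way of computing $\tilde\mu$.

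## 3 Properties of the Linearized Optimality System

For $\theta\in U$, let $\chi=\chi_\theta$ be the characteristic function of $\{\phi[\theta]>0\}$. Define
$$
L_\theta\begin{pmatrix}y\\p\end{pmatrix}=
\begin{pmatrix}-\Delta y+(d_y+\chi b)y-\gamma^{-1}(1-\chi)p\\
-\Delta p+(d_y+\chi b)p+(1+d_{yy}\,p[\theta]+\chi\gamma b^2)y\end{pmatrix},
$$
with coefficients evaluated at $(y[\theta],\theta)$.

**Lemma 3.1.** *If $U$ is small enough, then $L_\theta:Y^2\to L^2(\Omega)^2$ is invertible for all $\theta\in U$, and*
$$\|z\|_{Y^2}\lesssim\|L_\theta z\|_2,\qquad \|z\|_2+\|\Delta z\|_1\lesssim\|L_\theta z\|_1 .$$

*Proof.* Suppose the first estimate fails on every neighborhood of $\theta_0$. Then there are $\theta_j\to\theta_0$ and unit vectors $z_j\in Y^2$ with $L_{\theta_j}z_j\to0$. Along a subsequence, $z_j\to(y,p)$ weakly in $Y^2$ and uniformly. The limit is nonzero, since otherwise $\Delta z_j\to0$ in $L^2$. We may also assume $\chi_{\theta_j}\rightharpoonup^*\chi$, where $0\le\chi\le1$ and $\chi=1$ on $\{\mu_0>\tau\}$.

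Put $m=-\chi(\gamma by+p)$ and $u=(p+m)/\gamma$, with data at $\theta_0$. The limit equations are
$$-\Delta y+d_yy=u,\qquad-\Delta p+d_yp+(1+d_{yy}p_0)y=bm .$$
The function $u+by=(1-\chi)(\gamma by+p)/\gamma$ vanishes on $\{\mu_0>\tau\}$, and $m(u+by)\le0$. Testing the second equation with $y$ gives
$$\int_\Omega(1+d_{yy}p_0)y^2+\gamma u^2\,dx=\int_\Omega m(u+by)\,dx\le0 .$$
By (H5), $u=0$, and so $y=0$. Then $m=-p$, and (H4) gives $p=0$, a contradiction.

Since $L_\theta$ is a compact perturbation of $-\Delta$, the first estimate implies invertibility. Write $L_\theta=-\Delta+B_\theta$ with a uniformly bounded matrix field $B_\theta$. The inverse of the adjoint $-\Delta+B_\theta^\top$ is uniformly bounded on $L^2$. By elliptic regularity, it is uniformly bounded from $L^2$ to $L^\infty$. Duality gives $\|z\|_2\lesssim\|L_\theta z\|_1$, and the equation then bounds $\|\Delta z\|_1$. ∎

We fix such a cube $U$. For $\theta$ and $\theta'=\theta+h$ in $U$, let
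$$\rho=\phi[\theta']_+-\chi_\theta\,\phi[\theta'],\qquad \mathcal E=\mathcal E(\theta,\theta')=\|\rho\|_1+|h|^2 .$$
Distinguishing the cases $\chi_\theta=0$ and $\chi_\theta=1$, one finds
$$\mu[\theta']-\mu[\theta]=\chi_\theta(\phi[\theta']-\phi[\theta])+\rho,\qquad0\le\rho\le|\phi[\theta']-\phi[\theta]|\lesssim|h|.\tag{3.1}$$

**Lemma 3.2.** *For $v\in\{y,p,\phi,\mu,u\}$ there are linear maps $D_\theta v$ on $\mathbb R^k$ whose remainders $r_v=v[\theta']-v[\theta]-D_\theta v\,h$ satisfy*
$$
\begin{gathered}
r_\phi=-\chi_S(\gamma b\,r_y+r_p)+O(|h|^2),\qquad r_\mu=\rho+\chi_\theta r_\phi,\\
r_u=\gamma^{-1}(r_p+r_\mu)+O(|h|^2)
\end{gathered}\tag{3.2}
$$
*in $L^\infty(\Omega)$. Moreover, $R=(r_y,r_p)$ obeys*
$$\|R\|_{Y^2}\lesssim\|\rho\|_2+|h|^2,\qquad\|R\|_2+\|\Delta R\|_1\lesssim\mathcal E,\qquad|R|\lesssim G\rho+\mathcal E\ \text{ in }\Omega.\tag{3.3}$$

*Proof.* Subtract the systems (2.1) at $\theta'$ and $\theta$, and insert (3.1). By (H1) and Proposition 2.1, all other nonlinear terms can be linearized with error $O(|h|^2)$. This gives
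$$L_\theta\big(y[\theta']-y[\theta],\,p[\theta']-p[\theta]\big)=(\rho/\gamma,\,b\rho)+\Lambda_\theta h+O(|h|^2)\quad\text{in }L^2(\Omega)^2,$$
where the linear map $\Lambda_\theta$ collects the parameter derivatives of the data.

Set $(D_\theta y,D_\theta p)=L_\theta^{-1}\Lambda_\theta$. Define $D_\theta\phi$ by the chain rule, put $D_\theta\mu=\chi_\theta D_\theta\phi$, and define $D_\theta u$ by the chain rule. Then (3.2) holds, and $L_\theta R=(\rho/\gamma,b\rho)+O(|h|^2)$. Lemma 3.1 gives the first two estimates in (3.3). The third follows from
$$R=G(\rho/\gamma,\,b\rho)+G\big(-B_\theta R+O(|h|^2)\big),$$
because $G$ is positive and maps $L^2$ boundedly into $L^\infty$. ∎

The maps $D_\theta v$ need not be derivatives. We extend the notation $r_v$ to sums and linear images of these quantities, and to $|\theta|^2$, whose remainder is $|h|^2$.

## 4 Properties of the Nonlinear Optimality System

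The defect $\rho$ is nonnegative, so it acts as a source of convexity. To exploit this, we adapt the approach of Veselý and Zajíček [20] to implicit delta-convex functions. Their finite-dimensional inverse theorem does not extend to general Banach spaces [6]. Here the compactness of $G$ takes the place of finite dimension. We first give a version of their mixing lemma.

**Lemma 4.1.** *Let $P_1,\dots,P_m$ be convex on $U$, and let $F$ be continuous with $F(\theta)\in\{P_1(\theta),\dots,P_m(\theta)\}$ for all $\theta$. Then $\Phi=F+\sum_{i<j}\max\{P_i,P_j\}$ is convex.*

*Proof.* Restrict to a line and fix a point $t$. There are $i,j$ and $t_l\downarrow0$ with $F(t+t_l)=P_i(t+t_l)$ and $F(t-t_l)=P_j(t-t_l)$. By continuity, $F(t)=P_i(t)=P_j(t)$. If $i\ne j$, then $F+\max\{P_i,P_j\}\ge P_i+P_j$ at $t\pm t_l$, with equality at $t$. Whether or not $i=j$, we obtain
$$\Phi(t+t_l)-2\Phi(t)+\Phi(t-t_l)\ge0.$$
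Hence, for $\epsilon>0$, no sum of $\Phi(t)+\epsilon t^2$ and an affine function has a local maximum. This implies convexity. ∎

**Proposition 4.2.** *There are a convex Lipschitz function $H:U\to\mathbb R$ and bounded vectors $D_\theta H\in\mathbb R^k$ such that*
$$\mathcal E(\theta,\theta')\le H(\theta')-H(\theta)-D_\theta H\cdot(\theta'-\theta)\qquad\text{for all }\theta,\theta'\in U.\tag{4.1}$$

*Proof. Step 1: Finitely many functionals detect the defect.* For $\eta\in U$, put $\zeta_\eta=\chi_\eta\,(\gamma(\eta)b(\eta),1)$ and
$$J_\eta(\theta)=\int_\Omega\mu[\theta]+\zeta_\eta\cdot(y[\theta],p[\theta])\,dx .$$
By (3.2), the remainder of $J_\eta$ at the base point $\theta$ is
$$\|\rho\|_1+\int_\Omega(\zeta_\eta-\zeta_\theta)\cdot R\,dx+O(|h|^2).$$
The modulus of the integral is at most $\|G(\zeta_\eta-\zeta_\theta)\|_\infty\|\Delta R\|_1$. The functions $G\zeta_\eta$ form a relatively compact subset of $C(\bar\Omega)^2$. By (3.3), there are therefore points $\eta_1,\dots,\eta_m$ and a partition of $U$ into nonempty sets $U_i$ such that this modulus is at most $\mathcal E/2$ for $\eta=\eta_i$ and $\theta\in U_i$.

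Let $F_i=2J_{\eta_i}+C_0|\cdot|^2$ with $C_0$ large. These functions are Lipschitz. For all $\theta'\in U$ they satisfy
$$r_{F_i}\ge\mathcal E\quad(\theta\in U_i),\qquad|r_{F_j}|\le C_1\mathcal E\quad(\theta\in U,\ 1\le j\le m).\tag{4.2}$$

*Step 2: Each $F_j$ is a difference of convex functions.* By (4.2), both $C_1F_i$ and $C_1F_i+F_j$ have a global affine minorant touching them at each point of $U_i$. The slopes are bounded by the Lipschitz constants. Taking suprema of these minorants, we find convex Lipschitz functions $A_i,A_{ij}$ on $U$ with $F_j=A_{ij}-A_i$ on $U_i$.

Thus $F_j+\sum_iA_i$ is a continuous selection of finitely many convex Lipschitz functions. Lemma 4.1 gives $F_j=P_j-Q_j$ with $P_j,Q_j$ convex and Lipschitz.

*Step 3: Conclusion.* Let $H=\sum_jP_j$. Then $H-F_i$ is convex for every $i$. For $\theta\in U_i$, let $D_\theta H$ be the sum of $D_\theta F_i$ and a subgradient of $H-F_i$ at $\theta$. Now (4.2) gives (4.1). In particular, $D_\theta H$ is a subgradient of $H$, so it is bounded. ∎

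**Corollary 4.3.** *We can write $u[\theta](x)=P(x,\theta)-Q(x,\theta)$, where $P,Q$ are bounded, measurable in $x$, and convex and uniformly Lipschitz in $\theta$.*

*Proof.* From (3.2), (3.3) and $\rho\ge0$ we obtain
$$r_u\ge-C(G\rho+\mathcal E),\qquad Gr_\mu=G\rho+G(\chi_\theta r_\phi)\ge G\rho-C\mathcal E .$$
Put $Q=C\,G\mu[\theta]+(C^2+C)H(\theta)$ and $P=u[\theta]+Q$. By (4.1), both have nonnegative remainders a.e. in $\Omega$. Adding the remainders for $h$ and $-h$ gives midpoint convexity. Outside a single null set, this property and the uniform bounds hold for all rational parameters. Extension by continuity completes the proof. ∎

## 5 Update Strategies and Error Estimates

Let $\alpha_k=3/(2k)$ for $k\le3$, and $\alpha_k=1/(k-1)$ for $k\ge3$.

**Theorem 5.1.** *Assume (H1)–(H5), and let $U$ be a sufficiently small open cube centered at $\theta_0$. Then for $n\ge2$,*
$$d_n(u[U],L^2)\lesssim n^{-3/(2k)},\qquad a_n(2)\lesssim a_n(\infty)\lesssim n^{-3/(2k)-2/N},$$
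$$d_n(u[U],L^\infty)\lesssim\begin{cases}n^{-\alpha_k},&k\le2,\\ n^{-\alpha_k}(\log n)^2,&k\ge3.\end{cases}$$

*Proof. Step 1: Linear updates in $L^2$.* We choose reference points as in the approximation of convex bodies by polytopes [4, 7]. The map $\theta\mapsto\theta+D_\theta H$ is bounded. For $0<\varepsilon\le1$, we can thus split $U$ into $O(\varepsilon^{-k})$ sets whose images have diameter at most $\varepsilon$.

Let $\theta$ and $\theta'=\theta+h$ belong to the same set. Adding (4.1) to its counterpart with $\theta,\theta'$ exchanged gives $\mathcal E\le(D_{\theta'}H-D_\theta H)\cdot h$. Therefore
$$|h|^2+2\mathcal E\le|h+D_{\theta'}H-D_\theta H|^2\le\varepsilon^2 .$$
By (3.1), $\|\rho\|_2^2\le\|\rho\|_\infty\|\rho\|_1\lesssim\varepsilon^3$. Lemma 3.2 yields
$$\|r_u\|_2+\|r_y\|_Y+\|r_p\|_Y\lesssim\varepsilon^{3/2}.$$
Choose one base point $\theta$ in each set, and take the span of all $v[\theta]$ and the ranges of all $D_\theta v$. With $\varepsilon$ of order $n^{-1/k}$, we obtain
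$$d_n(u[U],L^2)+d_n(y[U]\cup p[U],Y)\lesssim n^{-3/(2k)}.\tag{5.1}$$

*Step 2: Adjoint updates.* The approximation errors for $y$ and $p$ in (5.1) lie in a ball of $Y$ of radius $Cn^{-3/(2k)}$. By Lemma A.2(i), another $n$ functions approximate this ball in $L^\infty$ with error $\lesssim n^{-3/(2k)-2/N}$. The claim follows from (2.3).

*Step 3: Linear updates in $L^\infty$.* We exchange the roles of $x$ and $\theta$. By Corollary 4.3 and Lemma A.2(ii), there are $w_1,\dots,w_n\in C(\bar U)$ whose span approximates all the functions $\theta\mapsto u[\theta](x)$ uniformly, with the claimed error. These functions form a relatively compact subset of $C(\bar U)$. At the cost of doubling the error, we can therefore choose the approximants $\sum_jv_j(x)w_j(\theta)$ with measurable, finitely valued $v_j$. The span of $v_1,\dots,v_n$ is the required subspace of $L^\infty(\Omega)$. ∎

## 6 Lower Bounds

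For a constant $b>0$ and $g(\theta)=g_0+\sum_{i=1}^k\theta_ig_i$ with $g_i\in L^\infty(\Omega)$, consider
$$
\begin{aligned}
&\text{Minimize}\quad\tfrac12\|y\|_2^2+\tfrac1{2b^2}\|u\|_2^2\\
&\text{s.t.}\quad-\Delta y=u,\quad y\in Y,\qquad u+by\ge b^2g(\theta)\ \text{ in }\Omega .
\end{aligned}\tag{$\mathbf Q(\theta)$}
$$
This problem is strongly convex and satisfies (H1)–(H5) at $\theta_0=0$. We choose $\sigma$ so large that $S=\Omega$.

**Theorem 6.1.** *Given $\Omega$ and $k\ge1$, there is $b>0$ with the following properties.*

*(i) There are $g_0,\dots,g_k\in L^\infty(\Omega)$ such that, for every open cube $U$ centered at $0$ and all $n\ge2$,*
$$
\begin{gathered}
d_n(u[U],L^2)\gtrsim l_n\,n^{-3/(2k)},\qquad d_n(u[U],L^\infty)\gtrsim l_n\,n^{-\alpha_k},\\
a_n(\infty)\gtrsim a_n(2)\gtrsim l_n\,n^{-3/(2k)-2/N}.
\end{gathered}
$$
*Here $l_n=1$ if $k=1$, and $l_n=(\log n)^{-6}$ if $k\ge2$.*

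*(ii) Let $k\ge2$ and $U=(-k-3,k+3)^k$. For each $n\ge2$, there are data with $\|g_i\|_\infty\le1$ for which these bounds hold with $l_n=1$. The constants depend only on $\Omega$ and $k$.*

We first eliminate $y$ and $p$. With $G_b=bG$, system (2.1) becomes
$$
\begin{gathered}
\mu=(g-K\mu)_+,\qquad K=2G_b(I+G_b^2)^{-1},\\
p=G_b(I-G_b)(I+G_b^2)^{-1}\mu,\qquad u=b^2(I+G_b)(I+G_b^2)^{-1}\mu .
\end{gathered}\tag{6.1}
$$
For small $b$, the map $\mu\mapsto u$ is an isomorphism of $L^2$ and of $L^\infty$.

Let $e>0$ be the first Dirichlet eigenfunction of $\Omega$, with $\max e=1$. Fix an axis-parallel cube $Q_0\subset\Omega$ on which $e\ge1/2$. We have $Ke=\lambda e$ with $0<\lambda\lesssim b$. By the Neumann series, $K$ has norm $O(b)$ on $L^\infty$, in the weighted norm $\|\cdot/e\|_\infty$, and from $L^2$ to $C^{0,1/2}(\bar\Omega)$.

Whenever a factor $b$ is displayed in an estimate, the constant depends only on $\Omega$ and $k$. We will decrease $b$ finitely many times, beginning with the requirement that these norms be at most $1/2$.

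**Lemma 6.2.** *Let $E$ be measurable, and let $g$ be an $L^\infty$-valued map on a convex parameter set. Suppose $g$ is pointwise convex and $L$-Lipschitz. Let $\mu$ be the unique solution of $\mu=\chi_E(g-K\mu)_+$. Then for each $x$, $(K\mu)(x)$ is a difference of two convex functions of the parameter with Lipschitz constants $\lesssim bL$.*

*Proof.* Write $K=K_1-K_2$ with the positive operators $K_1=2G_b(I-G_b^4)^{-1}$ and $K_2=G_b^2K_1$. For small $b$, the map
$$(P,Q)\mapsto\chi_E\big(\max\{g+K_2P+K_1Q,\ K_1P+K_2Q\},\ K_1P+K_2Q\big)$$
is a contraction on $L^\infty(\Omega)^2$. It preserves convexity in the parameter and the Lipschitz bound $2L$. Its fixed point therefore has both properties, and it satisfies $P-Q=\mu$. Hence $K\mu=(K_1P+K_2Q)-(K_2P+K_1Q)$ is the desired splitting. ∎

Next we describe the pattern to be reproduced by the multiplier. Write $\vartheta=(\bar\vartheta,\vartheta_k)\in\mathbb R^{k-1}\times\mathbb R$. Let $1/\varepsilon\ge k+2$ be an integer, and put
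$$D=[0,1]^{k-1}\times[-1,k+1],\qquad\Xi=\varepsilon\mathbb Z^k\cap[0,1)^k,\qquad M=\#\Xi=\varepsilon^{-k},$$
$$\ell_\xi(\vartheta)=\vartheta_k-\bar\xi\cdot\bar\vartheta-\xi_k\qquad(\xi\in\Xi).$$
Given $\kappa\in(0,1/4)$, a *kink of type $\xi$* is a function $(\ell_\xi+v)_+$ on $D$ such that

- $v$ is a difference of two convex $\kappa$-Lipschitz functions, and
- $|v|\le\kappa\varepsilon$ on $\{\ell_\xi=0\}$.

The next proof uses the spectral method for bounding approximate matrix rank; see [15].

**Lemma 6.3.** *There is $\kappa=\kappa(k)$ with the following property. Let $\Xi'\subset\Xi$ have at least $M/2$ elements. Let each component $F_\xi$ of $F:D\to\mathbb R^{\Xi'}$ be an average of kinks of type $\xi$. Then*
$$
\begin{aligned}
d_n(F(D),|\cdot|_2)&\ge\kappa M^{1/2}\varepsilon^{3/2}&&\text{for }n\le\kappa M,\\
d_n(F(D),|\cdot|_\infty)&\ge\kappa\varepsilon&&\text{for }n\le\kappa\varepsilon M .
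\end{aligned}
$$

*Proof.* All implicit constants in this proof depend only on $k$. Let $T$ be the forward difference of order $k+2$ and step $\varepsilon$ in $\vartheta_k$. It maps functions on $D$ to functions on $D_0=[0,1]^{k-1}\times[-1,k]$.

*Step 1: Exact kinks give almost orthogonal functions.* We have
$$\Psi_\xi:=T(\ell_\xi)_+=\varepsilon\,\psi(\ell_\xi/\varepsilon),$$
where $\psi$ is the $k$-th difference of a hat function. It is supported in $[-k-2,0]$, and $|\hat\psi(\nu)|=|2\sin(\nu/2)|^{k+2}/\nu^2$. For $\bar\vartheta\in[0,1]^{k-1}$, the support of $\Psi_\xi(\bar\vartheta,\cdot)$ lies in $[-1,k]$. So $\|\Psi_\xi\|_2^2=\varepsilon^3\|\psi\|_2^2$ and $\|\Psi_\xi\|_1=\varepsilon^2\|\psi\|_1$ on $D_0$.

For real coefficients $t_\xi$, set $C_{\bar\xi}(\nu)=\sum_{\xi_k}t_\xi\exp(-i\nu\xi_k/\varepsilon)$. Plancherel's theorem in $\vartheta_k$ gives
$$\Big\|\sum_\xi t_\xi\Psi_\xi\Big\|_2^2=\frac{\varepsilon^3}{2\pi}\int_{\mathbb R}|\hat\psi(\nu)|^2\int_{[0,1]^{k-1}}\Big|\sum_{\bar\xi}C_{\bar\xi}(\nu)\exp(-i\nu\bar\xi\cdot\bar\vartheta/\varepsilon)\Big|^2d\bar\vartheta\,d\nu .$$
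Cover $[0,1]$ by full periods of length $2\pi/|\nu|$. By orthogonality, the inner integral is at most $(1+2\pi/|\nu|)^{k-1}\sum_{\bar\xi}|C_{\bar\xi}(\nu)|^2$. Moreover,
$$|\hat\psi(\nu)|^2(1+2\pi/|\nu|)^{k-1}\lesssim(1+\nu^2)^{-1}.$$
Since $C_{\bar\xi}$ is $2\pi$-periodic, Parseval's identity yields
$$\Big\|\sum_\xi t_\xi\Psi_\xi\Big\|_2^2\lesssim\varepsilon^3\sum_\xi t_\xi^2 .\tag{6.2}$$

*Step 2: Perturbed kinks.* For a kink $(\ell_\xi+v)_+$ we have $|v|\le\kappa\varepsilon+2\kappa|\ell_\xi|$. Thus $\ell_\xi+v$ has the sign of $\ell_\xi$ wherever $|\ell_\xi|\ge\varepsilon$.

Consider $T(\ell_\xi+v)_+-\Psi_\xi$. On the slab $\{|\ell_\xi|\le(k+3)\varepsilon\}$, which has measure $O(\varepsilon)$, it is $O(\kappa\varepsilon)$. Outside the slab, it equals $Tv$ or $0$. The second differences of a convex $\kappa$-Lipschitz function are nonnegative, and their integral along a line is at most $2\kappa\varepsilon^2$. Hence $\|Tv\|_1\lesssim\kappa\varepsilon^2$, while $\|Tv\|_\infty\lesssim\kappa\varepsilon$. After averaging, we obtain
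$$\|TF_\xi-\Psi_\xi\|_2\lesssim\kappa\varepsilon^{3/2},\qquad\|TF_\xi\|_\infty\lesssim\varepsilon .\tag{6.3}$$

*Step 3: Counting dimensions.* Let $\Psi=(\Psi_\xi)_{\xi\in\Xi'}$, and use the scalar product and norm of $L^2(D_0;\mathbb R^{\Xi'})$. For small $\kappa$, (6.3) gives $\langle TF,\Psi\rangle\gtrsim M\varepsilon^3$.

Suppose one of the two widths is smaller than claimed. Since $F$ is continuous, there are a space $V$ of dimension at most $n$ and a piecewise constant $\tilde F:D\to V$ with
$$|F-\tilde F|_2\le\kappa M^{1/2}\varepsilon^{3/2}\qquad\text{or}\qquad|F-\tilde F|_\infty\le\kappa\varepsilon$$
throughout $D$, respectively. In both cases, $|\langle T(F-\tilde F),\Psi\rangle|\lesssim\kappa M\varepsilon^3$.

Let $\Pi$ be the orthogonal projection onto $V$. Applying (6.2) to an orthonormal basis of $V$ gives $\|\Pi\Psi\|^2\lesssim n\varepsilon^3$. Since $T\tilde F$ takes values in $V$, we conclude for small $\kappa$ that
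$$M\varepsilon^3\lesssim\langle T\tilde F,\Psi\rangle=\langle T\tilde F,\Pi\Psi\rangle\lesssim\|T\tilde F\|\,n^{1/2}\varepsilon^{3/2}.$$
In the first case, $\|T\tilde F\|\lesssim M^{1/2}\varepsilon^{3/2}$, so $n\gtrsim M$. In the second, $\|T\tilde F\|\lesssim M^{1/2}\varepsilon$, so $n\gtrsim\varepsilon M$. For small $\kappa$, each contradicts the corresponding restriction on $n$. ∎

We fix this $\kappa$ and transfer the result to $(\mathbf Q(\theta))$.

**Lemma 6.4.** *Let $\Xi'$ be as above. Let $Q_\xi\subset\Omega$, $\xi\in\Xi'$, be disjoint open cubes of side $r$, with $Mr^N\gtrsim1$. Suppose there are a map $\theta:D\to U$, a bounded measurable function $A\ge0$ and a number $A_0>0$ such that*

*(a) for a.e. $x\in Q_\xi$, the function $\vartheta\mapsto\mu[\theta(\vartheta)](x)$ is $A(x)$ times a kink of type $\xi$;*

*(b) the mean of $A$ over the cube of side $r/2$ concentric with $Q_\xi$ is at least $A_0$.*

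*Then*
$$
\begin{aligned}
&d_n(u[U],L^2)\gtrsim A_0\varepsilon^{3/2},\quad a_n(2)\gtrsim A_0\varepsilon^{3/2}M^{-2/N}&&\text{for }n\le\kappa M,\\
&d_n(u[U],L^\infty)\gtrsim A_0\varepsilon&&\text{for }n\le\kappa\varepsilon M .
\end{aligned}
$$

*Proof.* Choose $\eta_\xi\in C_c^\infty(Q_\xi)$ with $0\le\eta_\xi\le1$, $|\Delta\eta_\xi|\lesssim r^{-2}$, and $\eta_\xi=1$ on the smaller cube. Then
$$F_\xi(\vartheta)=\frac{\int_\Omega\mu[\theta(\vartheta)]\,\eta_\xi\,dx}{\int_\Omega A\eta_\xi\,dx}$$
is an average of kinks of type $\xi$. The denominator is $\gtrsim A_0r^N$, and the supports are disjoint. So the linear map $\mu\mapsto F$ has norm $\lesssim M^{1/2}/A_0$ from $L^2$ to $|\cdot|_2$, and norm $\lesssim1/A_0$ from $L^\infty$ to $|\cdot|_\infty$. By (6.1), the same holds for $u\mapsto F$. Furthermore,
$$\int_\Omega\mu\,\eta_\xi\,dx=-\frac1b\int_\Omega\big[(I+G_b^2)(I-G_b)^{-1}p\big]\,\Delta\eta_\xi\,dx .$$
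Thus $p\mapsto F$ extends to a linear map from $L^2$ to $|\cdot|_2$ of norm $\lesssim M^{1/2+2/N}/A_0$. A linear map increases widths at most by its norm, so Lemma 6.3 and (2.3) give the claim. ∎

Choosing $\varepsilon$ of order $n^{-1/k}$ turns the first two bounds into $A_0n^{-3/(2k)}$ and $A_0n^{-3/(2k)-2/N}$. For $k\le3$, the first of these also gives the required bound in $L^\infty$. For $k\ge4$, we use the third bound with $\varepsilon$ of order $n^{-1/(k-1)}$. It remains to produce data that satisfy (a) and (b).

*Proof of Theorem 6.1. Step 1: One parameter.* Define $\omega:Q_0\to[0,1]$ by interlacing the binary digits of the normalized coordinates, and put $\omega=0$ elsewhere. Up to null sets, $\omega$ puts the dyadic subcubes of generation $j$ in one-to-one correspondence with the dyadic intervals of length $2^{-Nj}$.

Take $g(\theta)=g_0+\theta$, where $g_0$ solves
$$g_0(x)=-\omega(x)+(K\mu[\omega(x)])(x).$$
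The right-hand side is well defined because $(K\mu[\theta])(x)$ is jointly continuous. As a function of $g_0\in L^\infty$, it has Lipschitz constant $O(b)$, so a solution exists. With this choice, $\phi[\theta](x)=g_0(x)+\theta-(K\mu[\theta])(x)$ vanishes at $\theta=\omega(x)$.

Fix $h\in(0,1)$ with $hD\subset U$. Given $\varepsilon$, let $j$ be minimal with $2^{-Nj}\le\kappa h\varepsilon/2$. For $\xi\in\Xi$, let $Q_\xi$ be the cube of generation $j$ whose half-open interval contains $h\xi$. These cubes are distinct. For $x\in Q_\xi$, put
$$v(\vartheta)=h^{-1}\phi[h\vartheta](x)-(\vartheta-\xi).$$
By Lemma 6.2, $v$ is a difference of convex $\kappa$-Lipschitz functions if $b$ is small. Also $|v(\xi)|\le2|h\xi-\omega(x)|/h\le\kappa\varepsilon$. So Lemma 6.4 applies for every $\varepsilon$, with $\theta(\vartheta)=h\vartheta$ and $A=A_0=h$. This proves (i) for $k=1$.

From now on, $k\ge2$. An entire switching hypersurface cannot be prescribed by adjusting $g_0(x)$. Instead, we arrange that the interaction term is almost a multiple of $e$, and absorb it into the parameter.

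*Step 2: Distributing the types at random.* Divide $Q_0$ into $\lceil(3M)^{1/N}\rceil^N$ equal cubes of side $r$, and extend this grid over $\Omega$. Give the grid cubes $Q^i$ independent, uniformly distributed labels $\xi^i\in\Xi$. Let $\xi(x)$ be the label at $x$. Define
$$m(\vartheta)=\frac1M\sum_{\xi\in\Xi}\ell_\xi(\vartheta)_+,\qquad Z(\cdot,\vartheta)=K\big[e\,\ell_{\xi(\cdot)}(\vartheta)_+\big]-\lambda e\,m(\vartheta).$$
Then $Z(x,\vartheta)=\sum_iz_i(x)X_i(\vartheta)$, where $z_i=K(e\chi_{Q^i})$ and $X_i=(\ell_{\xi^i})_+-m$. The $X_i$ are independent, centered, uniformly bounded and uniformly Lipschitz.

Apply $K:L^2\to C^{0,1/2}$ to the functions $\sum_it_ie\chi_{Q^i}$ with $|t|_2=1$. This gives
$$\sum_iz_i(x)^2\lesssim\frac{b^2}M,\qquad\sum_i|z_i(x)-z_i(x')|^2\lesssim\frac{b^2}M|x-x'| .$$
By Hoeffding's inequality, the increments of $Z$ have subgaussian norm $\lesssim bM^{-1/2}(|x-x'|^{1/2}+|\vartheta-\vartheta'|)$. The covering numbers of $\bar\Omega\times D$ in this metric grow polynomially, and $Z=0$ for $x\in\Gamma$. Theorem A.3 therefore gives $\mathbb E\sup|Z|\lesssim bM^{-1/2}\le b\varepsilon$, where we used $k\ge2$.

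The expected number of labels missing from $Q_0$ is at most $M(1-1/M)^{3M}<M/20$. By Markov's inequality, we can fix a labeling for which at least $M/2$ different labels occur in $Q_0$ and
$$\sup|Z|\lesssim b\varepsilon .\tag{6.4}$$
Let $\Xi'$ be the set of these labels. For each $\xi\in\Xi'$, select one grid cube $Q_\xi\subset Q_0$ carrying it.

*Step 3: One scale.* Let $E\subset\mathbb R^N$ be a set whose characteristic function depends only on $x_1$, and has period $t$ and mean $w>0$. As $t\to0$, we have $\chi_E-w\rightharpoonup^*0$ for any choice of such sets. The functions $e\,\ell_{\xi(\cdot)}(\vartheta)_+$, $\vartheta\in D$, form a compact subset of $L^2$, and $K:L^2\to C(\bar\Omega)$ is compact. Hence there is $t^*(\varepsilon)\in(0,r/4)$ such that every such $E$ with $t\le t^*(\varepsilon)$ satisfies
$$\big\|K\big[(\chi_E-w)\,e\,\ell_{\xi(\cdot)}(\vartheta)_+\big]\big\|_\infty\le b\varepsilon\qquad(\vartheta\in D).\tag{6.5}$$

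Introduce the shifted parameter $\vartheta^*=(\bar\vartheta,\ \vartheta_k+w\lambda m(\vartheta))$. For small $b$, the shift lies in $[0,1]$. Let $\mu^E(\vartheta)$ solve
$$\mu^E=\chi_E(g^*-K\mu^E)_+,\qquad g^*=e\,\ell_{\xi(\cdot)}(\vartheta^*)=e\,\ell_{\xi(\cdot)}(\vartheta)+w\lambda e\,m(\vartheta).$$
For the trial function $\mu^\circ=\chi_Ee\,\ell_{\xi(\cdot)}(\vartheta)_+$, (6.4) and (6.5) give
$$\|g^*-K\mu^\circ-e\,\ell_{\xi(\cdot)}(\vartheta)\|_\infty\lesssim b\varepsilon.$$
The equation for $\mu^E$ is a contraction, so $\|\mu^E-\mu^\circ\|_\infty\lesssim b\varepsilon$. Consequently,
$$g^*-K\mu^E=e\,\ell_{\xi(\cdot)}(\vartheta)+v^E,\qquad v^E=w\lambda e\,m-K\mu^E,\qquad\|v^E\|_\infty\lesssim b\varepsilon .$$

The functions $m$ and $g^*$ are convex in $\vartheta$. By Lemma 6.2, $v^E(x,\cdot)$ is a difference of convex functions with Lipschitz constants $O(b)$. Recall that $e\ge1/2$ on $Q_0$. For small $b$, it follows that $\mu^E$ is $e\chi_E$ times a kink of type $\xi$ on each $Q_\xi$. Since $t<r/4$, the mean of $e\chi_E$ over the concentric cube of side $r/2$ is at least $w/4$. Contraction in the weighted norm also gives $\|\mu^E/e\|_\infty\le2\|g^*/e\|_\infty$. Thus, for small $b$,
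$$|K\mu^E|\le e .\tag{6.6}$$

Now take $E=\mathbb R^N$, $g(\theta)=e\,\ell_{\xi(\cdot)}(\theta)$ and $\theta(\vartheta)=\vartheta^*$. Lemma 6.4 applies with $A_0=1/4$ and proves (ii).

*Step 4: All scales in one problem.* For $j\ge j_0$, with $j_0$ large, let $\xi^{(j)}(x)$ be the labeling of Step 2 for $\varepsilon=2^{-j}$. Choose periods $t_j\le t^*(2^{-j})$ such that $t_j/(4j^2)$ is an integer multiple of $t_{j+1}$. Put
$$E_j'=\Big\{x:\ \frac{x_1}{t_j}\bmod1<\frac1{4j^2}\Big\},\qquad E_j=E_j'\setminus\bigcup_{i>j}E_i' .$$
The sets $E_j$ are disjoint. Each has period $t_j$ and mean
$$w_j\ge\frac1{4j^2}\Big(1-\sum_{i>j}\frac1{4i^2}\Big)\ge\frac1{8j^2}.$$

We attach the scales to different points of a paraboloid in parameter space. Let $\bar z_j=(1/j,0,\dots,0)\in\mathbb R^{k-1}$ and $\delta_j=\delta/j^2$, where $\delta\in(0,1)$ will depend only on $k$. Define the affine bijections
$$\Theta_j(\vartheta)=\big(\bar z_j+\delta_j\bar\vartheta,\ \ -|\bar z_j|^2-2\delta_j\bar z_j\cdot\bar\vartheta+\delta_j^2\vartheta_k\big).$$
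Set $g(\theta)=\delta_j^2\,e\,\ell_{\xi^{(j)}(\cdot)}(\Theta_j^{-1}\theta)$ on $E_j\cap\Omega$, and $g=-e$ on the rest of $\Omega$. A direct computation gives
$$\delta_j^2\,\ell_\xi(\Theta_j^{-1}\theta)=\theta_k+|\bar\theta|^2-|\bar\theta-\bar z_j|^2-\delta_j\bar\xi\cdot(\bar\theta-\bar z_j)-\delta_j^2\xi_k .\tag{6.7}$$
In particular, $g$ is affine in $\theta$ with coefficients in $L^\infty(\Omega)$.

Fix $j$ and $\vartheta\in D$. Form $\vartheta^*$ as in Step 3 with $E=E_j$, and let $\theta=\Theta_j(\vartheta^*)$. We claim that
$$\mu[\theta]=\delta_j^2\,\mu^{E_j}(\vartheta).\tag{6.8}$$
On $E_j$, the right-hand side satisfies $\mu=(g-K\mu)_+$ by homogeneity. In view of (6.6) and uniqueness, it suffices to show that $g(\theta)\le-\delta_j^2e$ outside $E_j$. This is clear where $g=-e$.

For $i\ne j$, we have $|\bar z_i-\bar z_j|\ge\max\{\delta_i,\delta_j\}/(2\delta)$. Hence
$$\varrho:=|\bar\theta-\bar z_i|\ge\Big(\frac1{2\delta}-\sqrt k\Big)\max\{\delta_i,\delta_j\}.$$
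Moreover, $\theta_k+|\bar\theta|^2=\delta_j^2(\vartheta_k^*+|\bar\vartheta|^2)\le(2k+1)\delta_j^2$. For small $\delta$, (6.7) with index $i$ gives
$$g(\theta)/e\le(2k+1)\delta_j^2-\varrho^2+\sqrt k\,\delta_i\varrho\le-\delta_j^2\qquad\text{on }E_i\cap\Omega .$$
This proves (6.8).

The parameters $\Theta_j(\vartheta^*)$ tend to $0$ uniformly as $j\to\infty$, so they lie in $U$ for large $j$. By (6.8) and Step 3, Lemma 6.4 applies with $\varepsilon=2^{-j}$ and $A_0=\delta_j^2w_j/4\gtrsim j^{-6}$. The relevant $j$ is of order $\log n$, which proves (i). ∎

**Remark 6.5.** The constants in Theorem 5.1 depend only on $\Omega$, $k$, $U$, the bounds in (H1) and Proposition 2.1, a positive lower bound for $\gamma$, and the constant in Lemma 3.1. For $(\mathbf Q(\theta))$ with $\|g_i\|_\infty\le1$, these are uniform on any fixed cube, because $K$ is a contraction. Thus Theorem 6.1(ii) determines the worst-case errors in this family up to constant factors, except for the logarithm in the linear $L^\infty$ bound for $k\ge3$.

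## 7 Concluding Remarks

For $C^{1,1}$ dependence on $k$ parameters and under the hypotheses of [11], we have found the optimal exponents of both classes of updates. The advantage of the adjoint update persists when both classes are optimized over all choices of stored functions. In $L^2$, and in $L^\infty$ for $k\le3$, it adds exactly $2/N$ to the exponent. For $k\ge4$, the gain in $L^\infty$ is larger.

We count only stored functions, and not the work needed to find them or their coefficients. This makes the lower bounds widely applicable, but the upper bounds are existence statements.

Three questions remain open. The data in Theorem 6.1 are merely bounded in $x$, as permitted in [11], and spatially smooth data may allow better rates. The lower bound for adjoint updates concerns control and multiplier together, and we have not proved it for the control alone. Finally, we do not know the exact logarithmic factors.

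## A Tools from Approximation Theory and Probability

**Theorem A.1** (Kashin [12], Garnaev and Gluskin [8]). *For $M\in\mathbb N$ and $n>0$, there is a subspace $V\subset\mathbb R^M$ with $\dim V\le n$ such that*
$$\operatorname{dist}_{|\cdot|_\infty}(t,V)\le C\sqrt{\log(2+M/n)/n}\ |t|_2\qquad(t\in\mathbb R^M),$$
*where $C$ is an absolute constant.*

The next lemma follows by Maiorov's discretization technique [16]. Part (i) is classical.

**Lemma A.2.** *Let $n\ge2$.*

*(i) The unit ball of $Y$ has width $\lesssim n^{-2/N}$ in $L^\infty(\Omega)$.*

*(ii) The convex $1$-Lipschitz functions on $[0,1]^k$ have width $\lesssim n^{-\alpha_k}$ in the maximum norm if $k\le2$, and $\lesssim n^{-\alpha_k}(\log n)^2$ if $k\ge3$.*

*Proof.* On $[0,1]^m$, let $I_j$ be piecewise multilinear interpolation with mesh size $2^{-j}$. Let $t_j(v)$ be the vector of nodal values of $I_jv-I_{j-1}v$. It has $O(2^{jm})$ entries, and $|t_j(v)|_\infty$ is the maximum norm of that function.

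Suppose that $|t_j(v)|_2\lesssim2^{-\beta j}$ on a class of continuous functions, with $\beta\ge1/2$. Let $n=2^{Jm}$. Keep the range of $I_J$, and apply Theorem A.1 on each level $j>J$ with dimension bound $n2^{-(j-J)/2}$. The total dimension is $O(n)$, and the error is at most a constant times
$$\sum_{j>J}2^{-\beta j}\,n^{-1/2}\,2^{(j-J)/4}\sqrt{j-J}\lesssim n^{-\beta/m-1/2}.\tag{A.1}$$

For (i), extend the functions boundedly in $H^2$ to a cube containing $\Omega$. On each cell $Q$ of level $j-1$, the Bramble–Hilbert lemma gives
$$\|v-I_{j-1}v\|_{L^\infty(Q)}\lesssim2^{-j(2-N/2)}|v|_{H^2(Q)}.$$
So (A.1) applies with $m=N$ and $\beta=2-N/2$.

For (ii), Lipschitz continuity gives $|t_j(v)|_\infty\lesssim2^{-j}$. Let $P_l$ be interpolation from level $j-1$ in the $l$-th variable, acting on nodal vectors of level $j$. Its $\ell^1$ norm is at most $2$, and
$$t_j(v)=\sum_{l=1}^kP_1\cdots P_{l-1}(I-P_l)v .$$
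The nonzero entries of $(I-P_l)v$ are $-\frac12$ times second differences. Along each grid line, the second differences are nonnegative and sum to at most $2^{1-j}$. Hence $|t_j(v)|_1\lesssim2^{j(k-2)}$, and so $|t_j(v)|_2\lesssim2^{j(k-3)/2}$. For $k\le2$, apply (A.1) with $m=k$ and $\beta=(3-k)/2$.

For $k\ge3$, choose $J$ with $2^{J(k-1)}$ of order $n$. Keep the range of $I_0$, and apply Theorem A.1 to the concatenation of $t_1(v),\dots,t_J(v)$. This vector has length $O(n^2)$ and Euclidean norm $\lesssim J^{1/2}2^{J(k-3)/2}$. Sum the errors over the $J$ levels and add $\|v-I_Jv\|_\infty$. The result is at most a constant times
$$J^{3/2}\,2^{J(k-3)/2}\sqrt{(\log n)/n}+2^{-J}\lesssim n^{-1/(k-1)}(\log n)^2 .\qquad∎$$

**Theorem A.3** (Dudley's inequality; see [19, Section 8.1]). *Let $Z$ be a centered process with continuous paths on a compact metric space with covering numbers $\mathcal N(\eta)$. If each increment $Z_t-Z_{t'}$ has subgaussian norm at most $A\operatorname{dist}(t,t')$, then*
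$$\mathbb E\sup_{t,t'}|Z_t-Z_{t'}|\le CA\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta ,$$
*where $C$ is an absolute constant.*
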